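# Sharp Limits of Synthetic Regression for Large Portfolio Allocation Under Pervasive Gaussian Factors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Synthetic regression forms a portfolio by a Lasso regression of an artificial response on $n$ observations of $p$ asset returns. The ideal population response is a constant, and existing methods try to estimate it accurately. In this article, we find the smallest loss in squared Sharpe ratio over all tuning parameters and all responses within relative distance $\eta$ of a constant, including those chosen by an oracle. We assume Gaussian returns, finitely many pervasive factors with bounded iid loadings, a common known idiosyncratic variance, and $n^{1+c}\le p\le n^{C}$. The order of the loss is obtained for every $\eta$, and its exact constant unless $\eta$ is of order $(\log p)^{-1/2}$. Accuracy turns out to be costly: as $\eta$ grows, the loss falls from order $(n\log p)^{-1/2}$ to order $1/n$. The leave-one-out response of Li, Huang, Yang, and Zhang lies at the worst end of this range. We construct another leave-one-out response whose loss, under the best tuning, is $O_p(n^{-2/3+\varepsilon})$ for any prescribed $\varepsilon>0$.

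**KEYWORDS:** Factor model; Lasso; Leave-one-out; Lower bound; Portfolio allocation

## 1. Introduction

The mean–variance portfolio is, up to scale, the coefficient vector in a regression of a constant on the asset returns (Britten-Jones 1999). Penalized regression is therefore a natural tool when there are many assets. The MAXSER portfolio of Ao, Li, and Zheng (2019) estimates the appropriate constant and then applies the Lasso.

Li et al. (2021) allowed the response to vary over time. Their synthetic regression model (SRM) estimates the constant afresh in each period, leaving that period out. They argued that a more accurate response, with less correlation within the sample, gives a better portfolio. Their proposal makes the response something to be designed, and raises the question of how much any design can achieve.

The available theory does not answer this question. The rates of Li et al. (2021) and the minimax rates of Fan, Weng, and Zhou (2021) concern sparse optimal weights, and pervasive factors destroy sparsity; see Uematsu and Tanaka (2026). Bratsberg, Thoresen, and Goeman (2025) gave upper bounds for the Lasso under dense factors. Lower bounds valid for every tuning parameter were obtained on specially constructed designs by Dalalyan, Hebiri, and Lederer (2017), Zhang, Wainwright, and Jordan (2017), and Pathak and Ma (2024). Kelner et al. (2021) also allowed a change of basis in the covariates. All these bounds take the response as given. Paul et al. (2008) showed that replacing the response by a denoised version can help the Lasso. To our knowledge, no earlier bound holds uniformly over modified responses.

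In this article, we give such a bound, and a matching construction, in a Gaussian factor model with pervasive factors and equal idiosyncratic variances. Suppose the response may depart from a constant by a relative amount $\eta$. Unless $\eta$ is of order $(\log p)^{-1/2}$, the best attainable loss is asymptotically an explicit multiple of
$$\min_{0<k\le n}\Big\{\frac{\gamma^2}{k}+(\omega\sqrt k-\eta)_+^2\Big\},$$
where $\gamma$ is determined by the factor structure and $\omega$ is of order $(n\log p)^{-1/2}$. Nothing is gained until $\eta$ reaches order $(n\log p)^{-1/4}$. After that, the loss is essentially inversely proportional to $\eta^2$ until it reaches order $1/n$.

The SRM response varies far too little to gain anything over a constant. The leave-one-out principle itself is not the obstacle, since a different leave-one-out response gains a power of $n$. We also find that the risk guarantee in Theorem 2 of Li et al. (2021) is false as stated.

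Section 2 defines the class of portfolios, and Section 3 gives the lower and upper bounds. Section 4 examines three responses computed from the data, and Section 5 concludes. All proofs are in the appendices.

## 2. Synthetic Regression With an Arbitrary Response

We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a vector $X$ of $q$ factors and a vector $Y$ of $p$ returns, where
$$Y=AX+\epsilon. \tag{1}$$
As in Li et al. (2021), the factors are not themselves held in the portfolio. The rows of $A$ are $a_1^{\mathrm T},\dots,a_p^{\mathrm T}$. Stacking the observations as rows gives $\mathcal Y=\mathcal XA^{\mathrm T}+\mathcal E$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf 1$ for the vector of $n$ ones, and $\bar\Phi$ for the standard normal upper tail.

### 2.1. Optimal Portfolio Allocation

Let $\mu$ and $\Sigma$ be the mean and covariance of $Y$ given $A$, and let $\theta=\mu^{\mathrm T}\Sigma^{-1}\mu$. The optimal portfolio with variance $\sigma^2$ is the population regression coefficient of $\sigma(1+\theta)\theta^{-1/2}$ on $Y$ (Ao, Li, and Zheng 2019). We assess a portfolio $w$ by its loss in squared Sharpe ratio,
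$$\ell(w)=\theta-\frac{(w^{\mathrm T}\mu)_+^2}{w^{\mathrm T}\Sigma w},\qquad \ell(0)=\theta .$$
A lower bound on $\ell$ remains valid however the portfolio is rescaled to meet a risk constraint.

### 2.2. The Class of Synthetic Regression Portfolios

For a response $z\in\mathbb R^n$ and $\lambda>0$, let
$$\hat w(z,\lambda)=\arg\min_w\Big\{\frac1{2n}\|z-\mathcal Yw\|^2+\lambda\|w\|_1\Big\}. \tag{2}$$
We say that $z$ has *dispersion* at most $\eta$ if $\|z/c-\mathbf 1\|\le\eta\sqrt n$ for some $c>0$. This includes any response that estimates $\sigma(1+\theta)\theta^{-1/2}$ with relative root mean squared error at most $\eta$.

Since $\hat w(cz,c\lambda)=c\,\hat w(z,\lambda)$, the smallest loss at dispersion $\eta$ is
$$\ell^*(\eta)=\inf\big\{\ell(\hat w(z,\lambda)):\ \|z-\mathbf 1\|\le\eta\sqrt n,\ \lambda>0\big\}. \tag{3}$$
The infimum is taken after the sample is drawn. It therefore covers cross-validation, and responses that depend in any way on the data and the true parameters.

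## 3. Asymptotic Properties

We use the following assumptions as $n\to\infty$.

**Assumption 1.** $X\sim N(\mu_x,\Sigma_x)$ and $\epsilon\sim N(0,I_p)$ are independent. The number $q$, the vector $\mu_x\ne0$ and the positive definite matrix $\Sigma_x$ are fixed.

**Assumption 2.** The $a_j$ are iid, independent of $(\mathcal X,\mathcal E)$, from a fixed law $\Pi$ whose support is compact and spans $\mathbb R^q$.

**Assumption 3.** $n^{1+c_0}\le p\le n^{C_0}$ for some constants $c_0,C_0>0$.

Gaussian errors with a common variance are also used in the main simulation design of Li et al. (2021), and a known common variance can be scaled to one. Assumption 2 makes every factor pervasive. Assumption 3 is a polynomial form of their condition $p/n\to\infty$.

Let
$$M=E(XX^{\mathrm T}),\qquad \beta=M^{-1}\mu_x,\qquad \theta_x=\mu_x^{\mathrm T}\Sigma_x^{-1}\mu_x,\qquad \rho=(1+\theta_x)^{-1/2}.$$
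Let $K$ be the convex hull of $\operatorname{supp}\Pi\cup(-\operatorname{supp}\Pi)$, and let $\|\cdot\|_K$ be the norm with unit ball $K$. Then $\gamma=\|\beta\|_K$ is, in the limit, the least gross exposure that produces the factor exposure $\beta$. For a deterministic sequence $\eta=\eta_n\in[0,1]$, define
$$L=\log\frac{p}{\sqrt n\vee n\eta^2},\qquad \omega=\frac{\rho}{\sqrt{2nL}},\qquad \Psi(\eta)=\min_{0<k\le n}\Big\{\frac{\gamma^2}k+(\omega\sqrt k-\eta)_+^2\Big\}. \tag{4}$$

**Theorem 1.** *Under Assumptions 1–3, if $\eta\sqrt{\log p}$ tends to $0$ or to $\infty$, then*
$$\ell^*(\eta)\ge\{1-o_p(1)\}\,\rho^{-4}\Psi(\eta).$$
*Moreover, the infimum of $\ell(\hat w(z,\lambda))$ over all $z\in\mathbb R^n$ and $\lambda>0$ is at least $\{1-o_p(1)\}\rho^{-4}\gamma^2/n$.*

**Theorem 2.** *Under Assumptions 1–3, if $\eta\sqrt{\log p}$ tends to $0$ or to $\infty$, then*
$$\ell^*(\eta)\le\{1+o_p(1)\}\,\rho^{-4}\Psi(\eta).$$
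*If $\eta\log p\to0$, this bound is attained by a pair $(z,\lambda)$ that depends only on the data. If $\eta\sqrt{\log p}$ is bounded away from zero, then $\ell^*(\eta)=O_p(1/n)$.*

By passing to subsequences, the two theorems show that $\ell^*(\eta)$ has exact order $\Psi(\eta)$ for every sequence $\eta$. Evaluating (4) gives Table 1. Formula (4) also describes the whole transition between its first two rows.

**Table 1.** The smallest loss of a synthetic regression portfolio.

| Dispersion | Asymptotic value of $\ell^*(\eta)$ |
|---|---|
| $\eta\ll(n\log p)^{-1/4}$ | $2\gamma(1+\theta_x)^{3/2}\big/\sqrt{n\log(p^2/n)}$ |
| $(n\log p)^{-1/4}\ll\eta\ll(\log p)^{-1/2}$ | $\gamma^2(1+\theta_x)\big/\big[2n\eta^2\log\{p/(n\eta^2)\}\big]$ |
| $\eta\gg(\log p)^{-1/2}$ | $\gamma^2(1+\theta_x)^2/n$ |

The two terms in (4) can be read as follows. Spreading a gross exposure $\gamma$ equally over $k$ assets leaves idiosyncratic variance $\gamma^2/k$. The Lasso, however, weights assets by their sample scores, and the $k$ largest scores differ by chance, with standard deviation at least about $\omega$. The weights inherit a spread of Euclidean length $\omega\sqrt k$. A response of dispersion $\eta$ can cancel at most $\eta$ of that spread.

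## 4. Three Responses Computed From the Data

### 4.1. The SRM Response

Let $\hat A=\mathcal Y^{\mathrm T}\mathcal X(\mathcal X^{\mathrm T}\mathcal X)^{-1}$ and $\hat\Sigma=\hat A\hat\Sigma_x\hat A^{\mathrm T}+\hat\Sigma_0$. Here $\hat\Sigma_x$ is the sample covariance of the factors, and $\hat\Sigma_0$ is the diagonal matrix of residual variances. With $\backslash i$ denoting deletion of period $i$, the SRM response is
$$z_i=\sigma(1+\theta_i)\theta_i^{-1/2},\qquad \theta_i=(\bar Y^{\backslash i})^{\mathrm T}(\hat\Sigma^{\backslash i})^{-1}\bar Y^{\backslash i}. \tag{5}$$

**Theorem 3.** *Let $z$ be given by (5), and let Assumptions 1 and 3 hold.*

*(i) Under Assumption 2,*
$$\inf_{\lambda>0}\ell(\hat w(z,\lambda))=\{1+o_p(1)\}\frac{2\gamma(1+\theta_x)^{3/2}}{\sqrt{n\log(p^2/n)}}.$$

*(ii) For any deterministic $A$ and any $\lambda=o(\sqrt p/n)$, the variance of the portfolio $\hat w(z,\lambda)$ exceeds $cp/(n\log p)$ with probability tending to one, for some $c>0$.*

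Part (i) shows that optimally tuned SRM has the same loss, to first order, as the constant response.

Part (ii) contradicts Theorem 2 of Li et al. (2021), according to which the variance tends to $\sigma^2$. For example, take $q=1$, $X\sim N(1,1)$, $A=(1,0,\dots,0)^{\mathrm T}$ and $p=n^2$. Their Assumptions 1–4 hold with one nonzero optimal weight, and their $\lambda$ tends to zero. Their proof applies to $\theta_i$ a rate that Fan, Weng, and Zhou (2021) established for a debiased estimator. In fact, $\theta_i$ is at least of order $p/n$.

### 4.2. A Better Leave-One-Out Response

Let $\hat M=\mathcal X^{\mathrm T}\mathcal X/n$, $\hat\beta=\hat M^{-1}\bar X$ and $r=\mathbf 1-\mathcal X\hat\beta$. The vector $T=\mathcal Y^{\mathrm T}r/\|r\|$ contains the standardized intercepts from the regressions of the assets on the factors. Fix $\alpha\in(1/2,2/3)$, put $\tau=\bar\Phi^{-1}\{n^\alpha/(2p)\}$ and $\psi=n^{1/2-\alpha}\log p$, and define
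$$z_i=\exp\Big\{\frac{1-\psi}2\sum_{j=1}^p\big(|T_j^{\backslash i}|-\tau\big)_+^2\Big\}. \tag{6}$$
Like (5), this response uses neither $X_i$ nor $Y_i$.

**Theorem 4.** *Under Assumptions 1–3, the response (6) has dispersion $O_p\{(n^{\alpha-1}/\log p)^{1/2}\}$, and*
$$\inf_{\lambda>0}\ell(\hat w(z,\lambda))=O_p\big(n^{-\alpha}\sqrt{\log p}\big).$$

This improves on SRM by a power of $n$. By Theorem 1, it is within a factor $\sqrt{\log p}$ of the best possible at that dispersion.

The exponent in (6) resembles the screening statistic of Fan, Liao, and Yao (2015). Deleting one period changes it by an amount that nearly cancels the chance advantage of the best-performing assets. The weights then spread out, much as they do under the elastic net of Zou and Hastie (2005).

### 4.3. The Factor Response

The preconditioning idea of Paul et al. (2008) suggests projecting the constant onto the factors. The result is a response that is far from constant.

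**Proposition 1.** *Under Assumptions 1–3, if $1/p\le\lambda\le(\log p)/n$, then $\ell(\hat w(\mathcal X\hat\beta,\lambda))=O_p\{(\log p)/n\}$.*

This response uses $X_i$ but none of the asset returns. It comes within a factor $\log p$ of the lower bound for all responses, over a wide range of $\lambda$.

## 5. Conclusion

Under Assumptions 1–3, the best performance of synthetic regression is determined by how far the response may move from a constant. A sufficiently accurate response cannot improve on order $(n\log p)^{-1/2}$, and no response can improve on order $1/n$.

We have not found the constant when $\eta$ is of order $(\log p)^{-1/2}$, or decided whether leave-one-out responses can pass $n^{-2/3}$. Unequal idiosyncratic variances are not covered. The results are asymptotic. The rules in Theorems 2 and 4 establish what is possible and are not offered as practical algorithms.

## Appendix A: Proofs of the Theorems

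Throughout, $c$ and $C$ are positive constants, and inequalities hold with probability tending to one. Put $\delta=\sqrt{(\log p)/n}$, and let $\operatorname{soft}(x,t)=\operatorname{sgn}(x)(|x|-t)_+$ act coordinatewise.

Let $V$ be the span of $\mathbf 1$ and the columns of $\mathcal X$, and let $P$ be the projection onto $V$. Put $W=(I-P)\mathcal Y=(I-P)\mathcal E$. Given $(\mathcal X,A,P\mathcal E)$, the columns $W_j$ are independent standard Gaussian vectors in $V^\perp$, which has dimension $N=n-q-1$.

A vector $w$ solves (2) if and only if the residual $\nu=z-\mathcal Yw$ satisfies
$$\|\mathcal Y^{\mathrm T}\nu/n\|_\infty\le\lambda,\qquad (\mathcal Y^{\mathrm T}\nu/n)_j=\lambda\operatorname{sgn}(w_j)\ \text{ whenever } w_j\ne0. \tag{A1}$$
We call $\mathcal Y^{\mathrm T}\nu/n$ the *scores* of $\nu$. Since $\mathcal Y$ has a density, almost surely the solution is unique and has at most $n$ nonzero entries, for all $z$ and $\lambda>0$ (Tibshirani 2013).

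Define
$$R(w)=(A^{\mathrm T}w-\beta)^{\mathrm T}M(A^{\mathrm T}w-\beta)+\|w\|^2,\qquad D(w)=\min_{t\ge0}R(tw).$$
Then $E\{(1-w^{\mathrm T}Y)^2\mid A\}=\rho^2+R(w)$. Minimizing over the scale gives $\rho^2+D(w)=1/\{1+\theta-\ell(w)\}$. Hence
$$\ell(w)=\frac{D(w)}{\rho^2\{\rho^2+D(w)\}}-(\theta_x-\theta). \tag{A2}$$
The choice $w=A(A^{\mathrm T}A)^{-1}\beta$ shows that $0\le\theta_x-\theta=O_p(1/p)=o_p(1/n)$. It therefore suffices to prove the bounds for $D$, without the factor $\rho^{-4}$.

We need some properties of $\Psi=\Psi(\eta)$ when $\eta\sqrt{\log p}\to0$. Put $k_0=1/\omega+\eta^2/\omega^2=o(n)$. The choices $k=\gamma/\omega$ and $k=\eta^2/\omega^2$ give
$$\Psi\le2\gamma\omega\wedge(\gamma^2\omega^2/\eta^2).$$
For $k>4k_0$, the second term in (4) is at least $\omega^2k/4\ge k/(4k_0^2)$. Thus the minimizer is of order $k_0$, the restriction $k\le n$ is inactive, and
$$\Psi\asymp1/k_0,\qquad \eta+\sqrt\Psi\asymp\omega\sqrt{k_0},\qquad \log(p/k_0)\sim L. \tag{A3}$$
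By rescaling $k$, multiplying $\gamma$ or $\omega$ by $t\ge1$, or dividing $\eta$ by $t$, multiplies the unrestricted minimum by at most $t^2$. For fixed $\omega$, its square root is 1-Lipschitz in $\eta$. So $\Psi$ changes by a factor $1+o(1)$ if $\gamma$ and $\omega$ change by such factors and $\eta$ changes by $o(\omega\sqrt{k_0})$. We call this the *stability of $\Psi$*.

**Proof of Theorem 1.** Let $w=\hat w(z,\lambda)$ have support $S$, with $k=|S|\le n$. If $D(w)=o(1)$, write $w=tx$ with $t>0$ and $R(x)=D(w)$. Since every $a_j$ lies in $K$,
$$\|x\|_1\ge\|A^{\mathrm T}x\|_K\ge\gamma-o(1),\qquad D(w)\ge\|x\|^2\ge\{\gamma^2-o(1)\}/k. \tag{A4}$$
This proves the bound over all responses. It also settles the case $\eta\sqrt{\log p}\to\infty$, in which $\Psi=\gamma^2/n$ for large $n$.

Now let $\eta\sqrt{\log p}\to0$ and $\|z-\mathbf 1\|\le\eta\sqrt n$. We may suppose $D(w)\le\Psi$, so that $k\ge ck_0$ by (A4). The argument below is deterministic on the events of Lemmas 1 and 2 and of convergence of the sample moments of $X$. It is therefore uniform in $(z,\lambda)$.

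*Step 1: the residual.* By (B4) and $\|x\|_1\le\sqrt n\|x\|$, we have $\|\mathcal Ex\|\le C\sqrt{n\Psi\log p}=o(\sqrt n)$. Hence $\|\mathcal Yx-\mathcal X\beta\|=o(\sqrt n)$. By (A1), $\nu^{\mathrm T}\mathcal Yx\ge0$, so
$$t\le\frac{z^{\mathrm T}\mathcal Yx}{\|\mathcal Yx\|^2}=\frac{\mu_x^{\mathrm T}\beta}{\beta^{\mathrm T}M\beta}+o(1)=1+o(1).$$
It follows that $\nu$ is within $o(\sqrt n)$ of $\mathbf 1-t\mathcal X\beta\in V$. Also, $(I-P)\nu=(I-P)(z-\mathbf 1)-Ww$. Therefore
$$\|P\nu\|\ge\{\rho-o(1)\}\sqrt n,\qquad \|(I-P)\nu\|\le\bar\eta\sqrt n,\qquad \bar\eta:=\eta+C\sqrt{\Psi\log p}. \tag{A5}$$
Split the scores as $g+h$, with $g=\mathcal Y^{\mathrm T}P\nu/n$ and $h=W^{\mathrm T}\nu/n$. Relabel the assets so that $|g_1|\ge\dots\ge|g_p|$.

*Step 2: the number of holdings.* Put $\kappa=\bar\eta^2/\omega^2$. Then $ck_0\le\kappa\le C(k_0+\omega^{-1}\log p)=o(n)$. We show that
$$k\le\{1+o(1)\}\kappa. \tag{A6}$$
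Choose an integer $m=o(n)$ with $m/\kappa\to\infty$, and let $t_j=\{\log_+(j/m)\}^{1/2}$. Define $f_j=\operatorname{soft}(h_j,C\bar\eta t_j/\sqrt n)$, with $C$ as in (B3). Combining $f^{\mathrm T}h\le\bar\eta\|Wf\|/\sqrt n$ with (B3) gives
$$\sum_{j}\big(|h_j|-C\bar\eta t_j/\sqrt n\big)_+^2\le\{1+o(1)\}\bar\eta^2. \tag{A7}$$

Let $k'$ be the number of $j\in S$ with $j\le m$. By (A1), the $k'$ largest of $|g_j+h_j|$, $j\le m$, all equal $\lambda$. Taking absolute values and sorting does not increase Euclidean distances. Hence (A7) yields
$$\sum_{i\le k'}(|g_i|-\lambda)^2\le\{1+o(1)\}\bar\eta^2.$$
If $k'\ge\kappa$, then (B2) and (A5) bound the left side below by $\{1-o(1)\}\omega^2k'$. In either case, $k'\le\{1+o(1)\}\kappa$.

Next, by (A7), some $i\le\lceil\kappa\rceil$ has $|h_i|\le2\omega$. Thus $\lambda\ge|g_{\lceil\kappa\rceil}|-2\omega$. For $j\in S$ with $j>m$, (B1) then gives
$$|h_j|\ge\lambda-|g_j|\ge(\omega/2)\log(j/\kappa).$$
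Since $\bar\eta/\sqrt n=o(\omega)$, each such $j$ contributes at least $\omega^2\log^2(m/\kappa)/16$ to (A7). There are therefore $o(\kappa)$ of them, which proves (A6).

If $\eta>n^{-1/8}$, then $\bar\eta\sim\eta$. In this case (A4) and (A6) give $D(w)\ge\{1-o(1)\}\gamma^2\omega^2/\eta^2\ge\{1-o(1)\}\Psi$.

*Step 3: the spread of the weights.* Suppose $\eta\le n^{-1/8}$. Then $k\le n^{4/5}$ by (A6). For $J=S\cup\{1,\dots,k\}$, (B4) gives $\|W_J^{\mathrm T}W_J/n-I\|=o(1)$. Hence
$$h_J=W_J^{\mathrm T}(z-\mathbf 1-W_Jw_J)/n=-w_J+e,\qquad \|e\|\le\eta+o(\omega\sqrt{k_0}).$$
By (A1), $|g_j+e_j|$ equals $\lambda+|w_j|$ on $S$ and is at most $\lambda$ on $J\setminus S$. Let $|w|_{(i)}$ be the $i$th largest absolute weight. Sorting gives
$$\sum_{i\le k}\big(\lambda+|w|_{(i)}-|g_i|\big)^2\le\|e\|^2.$$
Center both sequences at their means and apply (B2). This yields
$$\big(\|w\|^2-\|w\|_1^2/k\big)^{1/2}\ge\{1-o(1)\}\omega\sqrt k-\|e\|.$$
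Since $w=tx$ with $t\le1+o(1)$,
$$D(w)\ge\|x\|^2\ge\{1-o(1)\}\Big[\frac{\gamma^2}k+\big(\{1-o(1)\}\omega\sqrt k-\|e\|\big)_+^2\Big].$$
The stability of $\Psi$ completes the proof. □

**Proof of Theorem 2.** We construct $w$ and $\nu$ satisfying (A1), and set $z=\mathcal Yw+\nu$. This is the dual certificate method of Candès and Tao (2005).

Fix $\gamma'>\gamma$, and use the notation introduced before Lemma 3. If $A^{\mathrm T}w=\beta$ and $\|w\|_1=O_p(1)$, then $\mathcal Yw+r-\mathbf 1-Ww=\mathcal X(\beta-\hat\beta)+P\mathcal Ew$. By (B4) and the definition of $\nu_0$,
$$\|\mathcal Yw+r-\mathbf 1-Ww\|+\|\nu_0-r\|=O_p(\delta\sqrt n). \tag{A8}$$

*Case 1: $\eta\sqrt{\log p}\to0$.* Let $k\asymp k_0$ minimize (4) with $\gamma'$ in place of $\gamma$. Put $c_1=\gamma'/k$ and $c_2=\omega-\eta/\sqrt k$. The first-order condition is $c_1^2=\omega c_2$, so $0<c_2\le c_1\le\omega$.

Take $w$ from Lemma 3 with $\pi_j=c_1+c_2(y_j-1)$. Then
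$$R(w)=\|w\|^2=\{1+o_p(1)\}k(c_1^2+c_2^2)\le\{1+o_p(1)\}(\gamma'/\gamma)^2\Psi. \tag{A9}$$
Apply Lemma 4 with $\lambda=\lambda_k+\omega-c_1$. The residual $\nu=\nu_0-Wv$ satisfies (A1) for $w$.

On $S$ we have $\operatorname{sgn}(g_j)v_j^0=c_1+\omega(y_j-1)$. Hence
$$\|w-v^0\|\le(\omega-c_2)\Big\{\sum_{j\in S}(y_j-1)^2\Big\}^{1/2}+o_p(\|w\|)=\eta+o_p(\omega\sqrt{k_0}).$$
By (B3) with $m=\lceil3k\rceil$, the same bound holds for $\|W(w-v^0)\|/\sqrt n$. Since $\delta=o(\omega\sqrt{k_0})$, Lemma 4 and (A8) give
$$\|z-\mathbf 1\|/\sqrt n\le\eta+o_p(\omega\sqrt{k_0}). \tag{A10}$$

To remove the remainder in (A10), it suffices to treat two kinds of subsequence.

- If $\eta^2/\omega$ is bounded away from zero, the remainder is $o_p(\eta)$. Run the construction with $(1-\varepsilon)\eta$ and the same $\omega$. This costs a factor of at most $(1-\varepsilon)^{-2}$ in (A9).
- If $\eta^2/\omega\to0$, then $\|z-\mathbf 1\|=o_p(\sqrt{n\Psi})$. Since $\lambda\asymp\delta=o(\sqrt\Psi)$, Lemma 5 shows that $\hat w(\mathbf 1,\lambda)$ also satisfies the bound in (A9).

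Letting $\varepsilon\downarrow0$ and $\gamma'\downarrow\gamma$ completes this case.

*Case 2: $\eta\sqrt{\log p}\to\infty$.* Choose $k\ge n/\log n$ with $n/k\to\infty$ and $\log(n/k)=o(\eta\sqrt{\log p})$. Put $\tilde W_j=\operatorname{sgn}(g_j)W_j$. Given $\mathcal X$, these are standard Gaussian vectors in $V^\perp$, independent of $(g,A)$. By Lemma 4, the polyhedron
$$\mathcal P=\big\{e\in V^\perp:\ \big||g_j|+\tilde W_j^{\mathrm T}e/n\big|\le\lambda_k\ \text{ for all } j\big\}$$
is nonempty.

We first bound its radius. Let $S'=\{j:|g_j|>\lambda_{C'n}\}$, so that $|S'|\sim C'n$. The empirical measure of $\{\tilde W_j:j\in S'\}$ approximates the Gaussian measure of every halfspace to within $C\sqrt{N/|S'|}$. This follows from the VC bound (Vershynin 2018, Theorem 8.3.23) and the bounded differences inequality. For a large constant $C'$, every unit vector $e\in V^\perp$ therefore has $\tilde W_j^{\mathrm T}e\ge1$ for some $j\in S'$. By (B6), every $e\in\mathcal P$ satisfies
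$$\|e\|/n\le\lambda_k-\lambda_{C'n}\le C\omega\log(n/k). \tag{A11}$$

Choose a vertex $e$ of $\mathcal P$, and a set $J$ of $N$ constraints active there, as functions of $(\mathcal X,|g|,\tilde W)$. By (B4) and (A11),
$$\|\tilde W_J^{\mathrm T}e/n\|\le C\sqrt{n\log p}\ \omega\log(n/k)=o(\sqrt n\,\lambda_k).$$
Discard the $o(n)$ indices for which $|\tilde W_j^{\mathrm T}e/n|>\varepsilon_n\lambda_k$, where $\varepsilon_n\to0$ slowly enough. The remaining set $J'$ has $|J'|\sim n$. On $J'$, the score of $\nu_0+e$ is $\lambda_k\operatorname{sgn}(g_j)$, and $|g_j|\sim\lambda_k$ uniformly.

Given $(\mathcal X,|g|,\tilde W)$, the $\tilde a_j$ are independent. By (B7), their laws converge to $\Pi_b$ in total variation, uniformly over $j\in J'$. We may therefore apply the correction (B8) with $\pi_j=\gamma'/|J'|$ on $J'$. It gives $w$ with $A^{\mathrm T}w=\beta$ and $R(w)=\{1+o_p(1)\}\gamma'^2/n$.

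The pair $(w,\nu_0+e)$ satisfies (A1) at $\lambda_k$. By (A8), (A11) and (B4),
$$\|z-\mathbf 1\|/\sqrt n=O_p\{\delta+\log(n/k)/\sqrt{\log p}\}=o_p(\eta).$$
Now let $\gamma'\downarrow\gamma$.

*The remaining claims.* Suppose $\eta\sqrt{\log p}\ge c$. The function $\ell^*$ is nonincreasing. Applying Case 1 at dispersion $\varepsilon_n/\sqrt{\log p}$ gives $\ell^*(\eta)\le C/(n\varepsilon_n^2)$ for every positive sequence $\varepsilon_n\to0$. Since $\varepsilon_n$ may decrease arbitrarily slowly, $\ell^*(\eta)=O_p(1/n)$.

Finally, suppose $\eta\log p\to0$, so that $\delta^2=o(\Psi)$. Among the portfolios in (3), choose one that minimizes, to within $1/n$, the statistic
$$U(w)=\big\{\|\mathcal X(\hat A^{\mathrm T}w-\hat\beta)\|^2/n+\|w\|^2\big\}^{1/2}+2\delta\|w\|_1 .$$
We have $\|\mathcal X(\hat A-A)^{\mathrm T}w\|\le\|P\mathcal Ew\|\le2\delta\sqrt n\|w\|_1$. Hence, uniformly in $w$,
$$\{1-o_p(1)\}R(w)^{1/2}-O_p(n^{-1/2})\le U(w)\le\{1+o_p(1)\}R(w)^{1/2}+4\delta\|w\|_1+O_p(n^{-1/2}).$$
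The portfolios of Case 1 have $\delta\|w\|_1=o_p(\sqrt\Psi)$. Comparing with them shows that the chosen portfolio has $R\le\{1+o_p(1)\}\Psi$. □

**Proof of Theorem 3.** (i) By Lemma 6, the response has dispersion at most $C\delta=o\{(n\log p)^{-1/4}\}$. Theorem 1 gives the lower bound.

For the upper bound, take the construction of Case 1 with $\eta=0$. By (A10), its response is within $o_p(\sqrt{n\Psi})$ of the rescaled SRM response. Lemma 5 transfers the bound (A9) to the latter, and we let $\gamma'\downarrow\gamma$.

(ii) Lemma 6 gives $\|z\|\ge c\sqrt p$. Projecting $\mathcal Y^{\mathrm T}$ off the column space of $A$ leaves a standard Gaussian matrix with $n$ columns and at least $p-q$ rows. Its smallest singular value exceeds $\sqrt p/2$. By (A1),
$$\sqrt p\,\|\nu\|/2\le\|\mathcal Y^{\mathrm T}\nu\|\le\sqrt p\,n\lambda .$$
Thus $\|\nu\|=o(\sqrt p)$ and $\|\mathcal Y\hat w\|\ge c\sqrt p$. On the other hand, $\hat w$ has at most $n$ nonzero entries. Hence (B4) gives
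$$\|\mathcal Y\hat w\|^2\le Cn\big(\|A^{\mathrm T}\hat w\|^2+\|\hat w\|^2\log p\big)\le Cn(\log p)\,\hat w^{\mathrm T}\Sigma\hat w.\qquad\square$$

**Proof of Theorem 4.** Write $\tilde O(x)$ for a quantity bounded by $x(\log n)^C$, uniformly in $i$ and $j$. Put
$$k=n^\alpha,\qquad u=r/\|r\|,\qquad s=\|r\|/n,\qquad f=\operatorname{soft}(T,\tau),\qquad S_0=\operatorname{supp}f .$$
The $T_j$ are iid standard normal, and they are functions of $(\mathcal X,P\mathcal E)$. Thus $|S_0|\sim k$ and $\|f\|^2=O_p(k/\log p)$.

*Step 1: expansion of the response.* Let $H_{ii}=\tilde O(1/n)$ be the leverages of $\mathcal X$, and note that $u_i=\tilde O(n^{-1/2})$. The residual matrix of $\mathcal Y$ on $\mathcal X$ is $W+uT^{\mathrm T}$. The deletion formula for least squares gives
$$T_j^{\backslash i}=\frac{T_j-u_i(W_{ij}+u_iT_j)/(1-H_{ii})}{\{1-u_i^2/(1-H_{ii})\}^{1/2}}=T_j-u_iW_{ij}+\tilde O(1/n).$$
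Only the $O(k)$ indices with $|T_j|>\tau-1/\tau$ can contribute to (6). The function $(|x|-\tau)_+^2/2$ has the 1-Lipschitz derivative $\operatorname{soft}(x,\tau)$, and $u_i(Wf)_i=\tilde O(\sqrt{k/n})$. With $\bar z=\exp\{(1-\psi)\|f\|^2/2\}$, we obtain
$$z_i/\bar z=1+d_i+\tilde O(k/n),\qquad d=-(1-\psi)\operatorname{diag}(u)Wf. \tag{A12}$$
Given $(\mathcal X,A,P\mathcal E)$, we have $E\|d\|^2\le\|f\|^2$, which proves the claim about dispersion. Similarly, $E\|Pd\|^2\le(q+1)\|u\|_\infty^2\|f\|^2$, so $\|Pd\|=\tilde O(\sqrt{k/n})$.

The quadratic form $W_j^{\mathrm T}\operatorname{diag}(u)W_j$ has mean $\sum_iu_i(1-P_{ii})=\|r\|+o(1)$. Its fluctuation is $\tilde O(1)$, because $\|u\|=1$. Given $W_j$, the sum $W_j^{\mathrm T}\operatorname{diag}(u)\sum_{l\ne j}f_lW_l$ is centered Gaussian with variance $\tilde O(k)$. Therefore
$$(W^{\mathrm T}d/n)_j=-(1-\psi)sf_j+\tilde O(\sqrt k/n). \tag{A13}$$

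*Step 2: an exact solution for a nearby response.* Put $\omega=\rho\{2n\log(p/k)\}^{-1/2}$. Then $\psi\omega\asymp\sqrt{\log p}/k$. Since $\alpha<2/3$,
$$\tilde O(\sqrt k/n)=o(\psi\omega),\qquad \tilde O(k/n)+\delta=o(\sqrt{\psi\omega}). \tag{A14}$$
Apply Lemma 3 with $\gamma'=2\gamma$, with $k_1=\gamma'/(\psi\omega)$ in place of $k$, and with $\pi_j=\psi\omega y_j$. It gives $w$ such that
$$A^{\mathrm T}w=\beta,\qquad \|w\|^2=O_p(\psi\omega),\qquad \|w-w^0\|=o_p(\sqrt{\psi\omega}),$$
where $w^0=\psi\operatorname{soft}(g,\lambda_{k_1})$. Because $k/k_1\to\infty$, (B6) implies $t:=(\lambda_{k_1}-s\tau)/\omega\to\infty$. Also, $g=sT+\omega\hat Ab$ and $\|\hat Ab\|_\infty\le C$. Hence $S\subset S_0$, and $g$ and $T$ have the same signs on $S_0$.

For a vector $e$ supported on $S_0$, consider
$$\nu=(1-\psi)r+\psi\nu_0+(I-P)d-Ww^0+We .$$
By (B4), $\|W_{S_0}^{\mathrm T}W_{S_0}/n-I\|=o(1)$. When $e=0$, (A13) and (A14) show that the scores on $S_0$ are within Euclidean distance $o_p(\sqrt{\psi\omega})$ of
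$$\operatorname{sgn}(g_j)\big\{(1-\psi)s\tau+\psi(|g_j|\wedge\lambda_{k_1})\big\},\qquad j\in S_0 .$$
Choose $e$ so that they take exactly these values. Then $\|e\|=o_p(\sqrt{\psi\omega})$.

The vector $(I-P)\nu$ has norm $\tilde O(\sqrt k)$ and does not depend on the columns of $W$ outside $S_0$. The scores outside $S_0$ are therefore at most $s\tau+C\psi\omega+\tilde O(\sqrt k/n)$ in absolute value. It follows from (A14) that $(w,\nu)$ satisfies (A1) at $\lambda=s\tau+\psi\omega t$.

By (A8), (A12) and (A14), $\|\mathcal Yw+\nu-z/\bar z\|=o_p(\sqrt{n\psi\omega})$. Lemma 5 now gives $R\{\hat w(z/\bar z,\lambda)\}=O_p(\psi\omega)$. □

**Proof of Proposition 1.** Let $w_1=A(A^{\mathrm T}A)^{-1}\hat\beta$. Then $\|w_1\|^2=O_p(1/p)$ and $\|w_1\|_1=O_p(1)$. Also, $\|\mathcal X\hat\beta-\mathcal Yw_1\|^2=\|\mathcal Ew_1\|^2=O_p(n/p)$. The minimum in (2) is therefore $O_p(\lambda)$.

It follows that $\|\hat w-w_1\|_1=O_p(1)$ and $\|\mathcal Y(\hat w-w_1)\|^2=O_p(n\lambda)$. Now (B5) gives $R(\hat w)=O_p(\delta^2)$. □

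## Appendix B: Some Lemmas and Proofs

Assumptions 1–3 hold unless stated otherwise. Let $\varphi$ be the standard normal density. We use the bounds $x\le\varphi(x)/\bar\Phi(x)\le1+x$ and $\bar\Phi(x)\le e^{-x^2/2}/2$ for $x\ge0$.

**Lemma 1.** *For $\nu\in V$, let $g_{(1)}\ge\dots\ge g_{(p)}$ be its absolute scores, and put $s_\nu=\|\nu\|/n$. There is a sequence $\varepsilon_n\to0$ such that, with probability tending to one, for all $\nu\in V$,*
$$g_{(i)}-g_{(j)}\ge(1-\varepsilon_n)\,s_\nu\frac{\log(j/i)-\varepsilon_n}{\sqrt{2\log(p/i)}},\qquad n^{1/8}\le i\le n,\quad i\le j\le p, \tag{B1}$$
$$\min_{t\in\mathbb R}\sum_{i\le k}(g_{(i)}-t)^2\ge(1-\varepsilon_n)\frac{s_\nu^2\,k}{2\log(p/k)},\qquad \sqrt n\le k\le n. \tag{B2}$$

*Proof.* Condition on $\mathcal X$, and let $\nu\ne0$. Let $F(t)$ be the probability that an absolute score exceeds $t\ge0$.

The columns of $P\mathcal Y$ are iid in $V$. The sets $\{y:|y^{\mathrm T}\nu|>t\}$ and $\{y:|y^{\mathrm T}\nu|\ge t\}$ form a class of bounded VC dimension. By the relative VC inequality (Boucheron, Bousquet, and Lugosi 2005, Theorem 5.1), with probability at least $1-1/p$, every set with expected count $m$ has actual count within $C(\sqrt{m\log p}+\log p)$ of $m$. Hence $pF(g_{(i)})\sim i$, uniformly in $\nu$ and $i\ge n^{1/8}$.

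We can write $F(t)/2=E\,\bar\Phi\{(t-B)/s_\nu\}$, where $B=\pm a_1^{\mathrm T}\mathcal X^{\mathrm T}\nu/n$ with a fair random sign. The function $\varphi\circ\bar\Phi^{-1}$ is concave. Jensen's inequality gives
$$-F'(t)/2\le s_\nu^{-1}\,\varphi\circ\bar\Phi^{-1}\{F(t)/2\}.$$
Thus $\bar\Phi^{-1}\{F(t)/2\}$ is $1/s_\nu$-Lipschitz in $t$. With $x_i=\bar\Phi^{-1}\{F(g_{(i)})/2\}\le\sqrt{2\log(2p/i)}$, we get
$$\log\frac{F(g_{(j)})}{F(g_{(i)})}\le(1+x_i)(x_i-x_j)\le(1+x_i)\frac{g_{(i)}-g_{(j)}}{s_\nu}.$$
This proves (B1).

The left side of (B2) equals $k^{-1}\sum_{i<j\le k}(g_{(i)}-g_{(j)})^2$. Keep the terms with $i\ge k/\log n$, for which $\log(p/i)\sim\log(p/k)$. Apply (B1), and use $\iint_{0<x<y<1}\log^2(y/x)\,dx\,dy=1$. □

The rank weights in the next lemma are in the spirit of Bellec, Lecué, and Tsybakov (2018).

**Lemma 2.** *Let $m$ be a deterministic integer with $\sqrt n\le m=o(n)$. For $\nu\in V$, rank the assets by decreasing absolute score, breaking ties by index. Put $t_j=\{\log_+(\operatorname{rank}_j/m)\}^{1/2}$. With probability tending to one, for all $\nu\in V$ and $x\in\mathbb R^p$,*
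$$\Big|\frac{\|Wx\|}{\sqrt n}-\|x\|\Big|\le C\sqrt{\frac mn}\,\|x\|+\frac C{\sqrt n}\sum_jt_j|x_j|, \tag{B3}$$
$$\Big|\frac{\|Wx\|}{\sqrt n}-\|x\|\Big|\le o(1)\|x\|+C\delta\|x\|_1,\qquad \frac{\|P\mathcal Ex\|}{\sqrt n}\le2\delta\|x\|_1, \tag{B4}$$
$$\|x\|+\|A^{\mathrm T}x\|\le C\|\mathcal Yx\|/\sqrt n+C\delta\|x\|_1. \tag{B5}$$
*The same holds for any deterministic $A$.*

*Proof.* We use the matrix deviation inequality of Liaw et al. (2017). Let $G$ be a standard Gaussian $N\times p$ matrix, let $\xi\sim N(0,I_p)$, and let $\mathcal T\subset\mathbb R^p$ be bounded. With probability at least $1-2e^{-m}$,
$$\sup_{x\in\mathcal T}\big|\|Gx\|-\sqrt N\|x\|\big|\le C\Big(E\sup_{x\in\mathcal T}|\xi^{\mathrm T}x|+\sqrt m\sup_{x\in\mathcal T}\|x\|\Big).$$
For a fixed ranking, take $\mathcal T=\{x:\sqrt m\|x\|+2\sum_jt_j|x_j|\le1\}$. On this set, $|\xi^{\mathrm T}x|\le1+\|(|\xi|-2t)_+\|/\sqrt m$. Moreover,
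$$E\|(|\xi|-2t)_+\|^2\le\sum_je^{-2t_j^2}\le2m.$$
This gives (B3) for that ranking.

The ranking is determined by the signs of $O(p^2)$ linear forms on $V$. There are thus $O(p^{2q+2})$ rankings, and the collection of them depends only on $(\mathcal X,A,P\mathcal E)$. A union bound proves (B3).

The first part of (B4) follows from $t_j\le\sqrt{\log p}$. The second holds because the squared column norms of $P\mathcal E$ are $\chi^2_{q+1}$ variables, all below $4\log p$. Finally, (B5) follows from (B4), since $Wx=(I-P)\mathcal Yx$ and $\mathcal XA^{\mathrm T}x=P\mathcal Yx-P\mathcal Ex$. □

We now set up the constructions. Fix $\gamma'>\gamma$. Let $\Pi_0$ be the symmetrization of $\Pi$, and let $\Pi_b(da)\propto e^{b^{\mathrm T}a}\Pi_0(da)$. Since $\beta/\gamma'$ is interior to $K$, the function $b\mapsto\int e^{b^{\mathrm T}(a-\beta/\gamma')}\Pi_0(da)$ is coercive. Let $b$ be its minimizer. Then $\Pi_b$ has mean $\beta/\gamma'$ and a positive definite second moment matrix.

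Let $k$ and $\omega$ be deterministic, with $\sqrt n\le k=O(n)$ and $\omega\sim\rho\{2n\log(p/k)\}^{-1/2}$. Put
$$\nu_0=r+\omega\mathcal X\hat M^{-1}b,\qquad g=\mathcal Y^{\mathrm T}\nu_0/n,\qquad s_0=\|\nu_0\|/n.$$
Note that $\nu_0\in V$ and $\|r\|/n\le s_0\sim\rho/\sqrt n$. Define $\lambda_k$ by $\Pr(|g_1|>\lambda_k\mid\mathcal X)=k/p$, and let
$$S=\{j:|g_j|>\lambda_k\},\qquad y_j=(|g_j|-\lambda_k)/\omega,\qquad \tilde a_j=\operatorname{sgn}(g_j)a_j.$$

**Lemma 3.** *We have $|S|/k\to1$ in probability, and*
$$\lambda_k=s_0\bar\Phi^{-1}\{k/(2p)\}+O(\omega). \tag{B6}$$
*The empirical moments of $(\tilde a_j,y_j)_{j\in S}$ converge in probability to those of $\Pi_b\otimes\mathrm{Exp}(1)$.*

*Further, let $\pi_j=\gamma'/k+c_2(y_j-1)$ with $0\le c_2\le\gamma'/k$. With probability tending to one, there is a $w$ supported on $S$ such that $A^{\mathrm T}w=\beta$ and $w_j=\{1+o_p(1)\}\operatorname{sgn}(g_j)\pi_j$, uniformly on $S$.*

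*Proof.* Given $\mathcal X$, we have $g_j=\omega b^{\mathrm T}a_j+s_0\xi_j$, where the $\xi_j$ are iid standard normal and independent of $A$. Thus $|S|$ is binomial with mean $k$. Boundedness of $b^{\mathrm T}a_j$ gives (B6). In particular, $\lambda_k\omega/s_0^2\to1$ and $\omega/s_0\to0$.

The joint law of $(\tilde a_j,|g_j|)$ is proportional to
$$\varphi\{(x-\omega b^{\mathrm T}a)/s_0\}\,\Pi_0(da)\,dx,\qquad x>0. \tag{B7}$$
Substitute $x=\lambda_k+\omega y$ and divide by $\varphi(\lambda_k/s_0)$. On $y>0$, the resulting density converges to $e^{b^{\mathrm T}a-y}$ and is dominated by $Ce^{-y/2}$. Dominated convergence and Chebyshev's inequality give the convergence of empirical moments.

Consequently, $\sum\pi_j\tilde a_j\to\beta$, and $\sum\pi_j\tilde a_j\tilde a_j^{\mathrm T}$ has a positive definite limit. The required vector is
$$w_j=\operatorname{sgn}(g_j)\pi_j(1+\zeta^{\mathrm T}\tilde a_j),\qquad \zeta=\Big(\sum\pi_j\tilde a_j\tilde a_j^{\mathrm T}\Big)^{-1}\Big(\beta-\sum\pi_j\tilde a_j\Big)=o_p(1). \tag{B8}$$
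□

**Lemma 4.** *Let $k=o(n)$, and let $\lambda-\lambda_k\in[0,\omega]$ be deterministic. Put $v_j^0=g_j-\lambda\operatorname{sgn}(g_j)$ on $S$ and $v_j^0=0$ elsewhere. With probability tending to one, there is a $v$ such that the scores of $\nu_0-Wv$ equal $\lambda\operatorname{sgn}(g_j)$ on $S$ and lie in $[-\lambda,\lambda]$ elsewhere. Moreover,*
$$\|W(v-v^0)\|/\sqrt n=o_p(\omega\sqrt k).$$

*Proof.* The conditions on the scores are the optimality conditions for minimizing the convex function
$$Q(v)=\frac{\|Wv\|^2}{2n}-g^{\mathrm T}v+\lambda\sum_{j\in S}\operatorname{sgn}(g_j)v_j+\lambda\sum_{j\notin S}|v_j|.$$
Put $f=(W^{\mathrm T}W/n-I)v^0$, and put $d_j=\lambda-|g_j|\ge0$ for $j\notin S$. Expanding $Q$ gives
$$Q(v^0+\Delta)-Q(v^0)\ge\frac{\|W\Delta\|^2}{2n}+f^{\mathrm T}\Delta+\sum_{j\notin S}d_j|\Delta_j|.$$

Use Lemma 2 with $\nu=\nu_0$ and $m=\lceil3k\rceil$. Then $t_j=0$ on $S$. Applying (B1) with $i=|S|+1$ gives $d_j\ge\omega t_j/2$ off $S$.

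By Lemma 3, $\|v^0\|=O_p(\omega\sqrt k)$. Hence (B3) gives $\|f_S\|=o_p(\omega\sqrt k)$. Given $(\mathcal X,A,P\mathcal E,W_S)$, the $f_j$ with $j\notin S$ are $N(0,\varsigma^2)$, where $\varsigma=\|Wv^0\|/n=o_p(\omega)$. Thus $d_j/2\ge2\varsigma t_j$, and conditionally
$$E\sum_{j\notin S}(|f_j|-d_j/2)_+^2\le2m\varsigma^2=o_p(\omega^2k).$$

It follows that there is $e_n=o_p(\omega\sqrt k)$ such that $Q(v^0+\Delta)\le Q(v^0)$ implies
$$\frac{\|W\Delta\|^2}{2n}+\frac\omega4\sum_jt_j|\Delta_j|\le e_n\|\Delta\|.$$
Since $e_n=o_p(\omega\sqrt n)$, (B3) yields $\|\Delta\|\le2\|W\Delta\|/\sqrt n$. Therefore $\|W\Delta\|/\sqrt n\le4e_n$ and $\|\Delta\|\le8e_n$. The sublevel set is bounded, so a minimizer exists and satisfies the stated bound. □

**Lemma 5.** *Work on the event of Lemma 2. Let $w=\hat w(z,\lambda)$ with $\|z\|=O(\sqrt n)$, $\|w\|_1=O(1)$ and $\lambda\ge c\delta$. If $\|z'-z\|\le\varepsilon\sqrt n$ with $\varepsilon\le1$, then $\Delta=\hat w(z',\lambda)-w$ satisfies*
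$$\|\Delta\|+\|A^{\mathrm T}\Delta\|+\delta\|\Delta\|_1=O(\varepsilon+\delta).$$

*Proof.* By (A1), the residual is the projection of $z$ onto the convex set $\{\nu:\|\mathcal Y^{\mathrm T}\nu\|_\infty\le n\lambda\}$. The residual and the fit are therefore 1-Lipschitz in $z$, and both vanish at $z=0$. In particular, $\|\mathcal Y\Delta\|\le\varepsilon\sqrt n$.

The inner product of the residual and the fit is $n\lambda\|w\|_1$. Hence the $\ell_1$ norm changes by $O(\varepsilon/\lambda)$, and $\delta\|\Delta\|_1=O(\varepsilon+\delta)$. Now apply (B5). □

**Lemma 6.** *With probability tending to one, the $\theta_i$ in (5) satisfy*
$$\theta_i=\{1+O(\delta)\}(\theta_x+\rho^2p/n)$$
*uniformly in $i$. For any deterministic $A$, without Assumption 2, $\min_i\theta_i\ge\{1-O(\delta)\}\rho^2p/n$ with probability tending to one.*

*Proof.* Delete period $i$ and suppress the superscript. By Gaussian and chi-squared tail bounds, each estimate below that involves the sample fails with probability $O(n^{-2})$. A union bound over $i$ therefore applies.

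Let $\bar e=\bar Y-\hat A\bar X=\mathcal E^{\mathrm T}r/(n-1)$. Given $(\mathcal X,A)$, this vector is independent of $\hat A$. Its entries are iid centered Gaussian with variance $\{1+O(\delta)\}\rho^2/n$.

Since $\|\hat\Sigma_0-I\|=O(\delta)$, replacing $\hat\Sigma_0$ by $I$ changes $\theta_i$ by a factor $1+O(\delta)$. Let $P_{\hat A}$ be the projection onto the column space of $\hat A$. The identity
$$y^{\mathrm T}(\hat A\hat\Sigma_x\hat A^{\mathrm T}+I)^{-1}y=\min_v\big\{v^{\mathrm T}\hat\Sigma_x^{-1}v+\|y-\hat Av\|^2\big\}$$
gives
$$\theta_i=\{1+O(\delta)\}\Big[\|(I-P_{\hat A})\bar e\|^2+\min_v\big\{(\bar X+v)^{\mathrm T}\hat\Sigma_x^{-1}(\bar X+v)+\|P_{\hat A}\bar e-\hat Av\|^2\big\}\Big].$$
The first term is $\{1+O(\delta)\}\rho^2p/n$, and the second is nonnegative. This proves the second assertion.

Under Assumption 2, $A^{\mathrm T}A\succeq cpI$ with probability tending to one. Since $\|\hat A-A\|=O(\sqrt{p/n})$, we get $\|\hat Av\|\ge c\sqrt p\,\|v\|$. Also, $\|P_{\hat A}\bar e\|=O(\delta)$, so the expression being minimized equals $\theta_x+O(\delta)$ at $v=0$. The minimizer therefore has norm $O(p^{-1/2})=O(\delta)$, and the minimum is $\theta_x+O(\delta)$. □
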